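# A short proof of the central class theorem for nonlinear sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main result of Lee, Li and Chiaromonte (2013): a complete and sufficient dimension reduction class equals the central class, and generalized sliced inverse regression (GSIR) recovers it at the population level. We begin by showing that a dimension reduction class is sufficient exactly when it contains the regression class, and complete exactly when none of its nonzero members is orthogonal to the regression class. Existence of the central $\sigma$-field, unbiasedness and the completeness theorem all follow from these two criteria. We then write down the correlation operator explicitly, which identifies the target of GSIR. The argument uses only conditional expectation and basic Hilbert space theory, and needs no domination assumption. It also shows that the target of GSIR generates the central $\sigma$-field whether or not completeness holds.

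## 1. Introduction

In this paper we derive the population-level theory of GSIR from a single lemma about subspaces of $L_2$.

Linear sufficient dimension reduction (SDR) looks for a matrix $\beta$ with few columns such that $Y \perp\!\!\!\perp X \mid \beta^{\mathsf T}X$; see Li (1991) and Cook (1998). Lee, Li and Chiaromonte (2013), henceforth LLC, replaced $\beta^{\mathsf T}X$ by a sub $\sigma$-field $\mathcal G$ of $\sigma(X)$ such that
$$Y \perp\!\!\!\perp X \mid \mathcal G, \tag{1}$$
and studied the class $\mathfrak M_{\mathcal G}$ of centered, square-integrable, $\mathcal G$-measurable functions. The smallest such $\mathcal G$ gives the *central class* $\mathfrak S_{Y|X}$. Their main result says that, if $\mathfrak M_{\mathcal G}$ is complete and sufficient, then
$$\mathfrak M_{\mathcal G}=\mathfrak S_{Y|X}=\mathfrak C_{Y|X}=\overline{\operatorname{ran}}\,(E_{X|Y}^*E_{X|Y}). \tag{2}$$
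Here $\mathfrak C_{Y|X}$ is the *regression class*, and $E_{X|Y}$ is built from covariance operators under two conditions, (A) and (B), recalled in Section 4. Statement (2) combines their Theorems 3 and 5. It rests on their Theorem 1 (existence), Theorem 2 (unbiasedness), Theorem 4 (extension of operators) and Proposition 3 (identification of $E_{X|Y}$). We prove all of these results.

LLC obtain existence by the method of Halmos and Savage (1949) and Bahadur (1954), assuming that the conditional laws of $X$ given $Y$ are dominated. They then treat unbiasedness and completeness by separate conditioning arguments. The operator $E_{X|Y}$ comes from a factorization theorem of Baker (1973) and an extension theorem proved in a supplement. Later accounts use a regression operator instead, at the price of a range inclusion assumption [Li and Song (2017)]. The recent account of Choi, Tang and Li (2026) assumes both this inclusion and domination.

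Several ideas that we use are known. The smallest $\sigma$-field satisfying (1) is generated by the conditional expectations $E[g(Y)|X]$. This is the minimal splitting field of McKean (1963), studied as a projection of $\sigma$-fields by Mouchart and Rolin (1984) and van Putten and van Schuppen (1985). Within SDR, Zeng and Bura (2026) work with a central $\sigma$-field without assuming domination. Xu and Zheng (2024) show that the maximal correlation functions in a modal decomposition are minimal sufficient. That completeness and sufficiency imply minimality goes back to Lehmann and Scheffé (1950); see Florens, Mouchart and Rolin (1990) for a treatment through conditional independence. Factoring covariance operators through embeddings into $L_2$ is standard in the kernel literature; see, for example, Mollenhauer and Koltai (2020).

Our contribution is a simpler route to (2). LLC construct the central class first and then compare the regression class with it. We start from the regression class, and observe that it is the closed span of the classical generators $E[g(Y)|X]$. Conditional independence then has to be handled only once.

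The paper is organized as follows. In Section 2 we prove the key lemma and obtain the central $\sigma$-field. In Section 3 we deduce the first two equalities in (2), and in Section 4 the third. Section 5, which is not needed for (2), concerns the incomplete case. Section 6 compares the proof with the earlier ones.

## 2. Sufficient $\sigma$-fields and the regression class

Let $X$ and $Y$ be random elements on $(\Omega,\mathcal F,P)$ with values in arbitrary measurable spaces. As in LLC, $L_2(P_X)$ and $L_2(P_Y)$ consist of the square-integrable functions of $X$ and of $Y$ *with mean zero*. We regard both as closed subspaces of $L_2(P)$, writing $f$ for $f(X)$ and $g$ for $g(Y)$. For subspaces $\mathcal S_1,\mathcal S_2$, put $\mathcal S_1\ominus\mathcal S_2=\mathcal S_1\cap\mathcal S_2^\perp$. The symbol $\overline{\operatorname{ran}}$ denotes the closure of the range.

We compare $\sigma$-fields modulo null sets. That is, every sub $\sigma$-field of $\sigma(X)$, including one generated by a class of functions, is taken to contain the null sets in $\sigma(X)$. This does not affect conditional expectations, and it makes measurability independent of the choice of versions. Example 1 below shows that the existence theorem must be read in this way, even under domination.

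For $\mathcal G\subseteq\sigma(X)$, let $\mathfrak M_{\mathcal G}$ be the set of $\mathcal G$-measurable members of $L_2(P_X)$. It is a closed subspace, and the orthogonal projection of $L_2(P_X)$ onto it is $E(\cdot|\mathcal G)$. The following notions are those of LLC.

**Definition 1.** A sub $\sigma$-field $\mathcal G$ of $\sigma(X)$, and its class $\mathfrak M_{\mathcal G}$, are *sufficient* if (1) holds. The class $\mathfrak M_{\mathcal G}$ is *complete* if $f=0$ is its only member with $E(f|Y)=0$. The *regression class* is
$$\mathfrak C_{Y|X}=L_2(P_X)\ominus[L_2(P_X)\ominus L_2(P_Y)].$$

We use (1) in the form
$$E(fg|\mathcal G)=E(f|\mathcal G)\,E(g|\mathcal G)\qquad\text{for all } f\in L_2(P_X),\ g\in L_2(P_Y). \tag{3}$$
For centered indicators this is the definition of conditional independence. It extends to all $f$ and $g$ because both sides are bilinear and continuous from $L_2\times L_2$ to $L_1$.

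Define the contraction $T:L_2(P_X)\to L_2(P_Y)$ by $Tf=E(f|Y)$. Since
$$\langle Tf,g\rangle=E(fg)=\langle f,E(g|X)\rangle,$$
we have $T^*g=E(g|X)$ and $\ker T=L_2(P_X)\ominus L_2(P_Y)$. Also $\ker T^*T=\ker T$, because $\langle f,T^*Tf\rangle=\|Tf\|^2$. Taking orthogonal complements in $L_2(P_X)$, as we do from now on, gives
$$\mathfrak C_{Y|X}=(\ker T)^\perp=\overline{\operatorname{ran}}\,T^*=\overline{\operatorname{ran}}\,(T^*T). \tag{4}$$

The next lemma describes both sufficiency and completeness by the position of $\mathfrak M_{\mathcal G}$ relative to this subspace.

**Lemma 1.** *For any sub $\sigma$-field $\mathcal G$ of $\sigma(X)$:*

1. *$\mathfrak M_{\mathcal G}$ is sufficient if and only if $\mathfrak C_{Y|X}\subseteq\mathfrak M_{\mathcal G}$;*
2. *$\mathfrak M_{\mathcal G}$ is complete if and only if $\mathfrak M_{\mathcal G}\ominus\mathfrak C_{Y|X}=\{0\}$.*

**Proof.** Suppose (3) holds and $f\in\mathfrak M_{\mathcal G}^\perp$. Then $E(f|\mathcal G)=0$, so $E(fg)=0$ for all $g\in L_2(P_Y)$. Thus $\mathfrak M_{\mathcal G}^\perp\subseteq\ker T$, and (4) gives $\mathfrak C_{Y|X}\subseteq\mathfrak M_{\mathcal G}$.

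Conversely, suppose $\mathfrak C_{Y|X}\subseteq\mathfrak M_{\mathcal G}$. By (4), each $E(g|X)=T^*g$ is $\mathcal G$-measurable, and so equals $E(g|\mathcal G)$. Hence
$$E(fg|\mathcal G)=E[f\,E(g|X)\,|\,\mathcal G]=E(f|\mathcal G)\,E(g|\mathcal G),$$
which is (3).

Assertion 2 restates the definition, since $\mathfrak C_{Y|X}^\perp=\ker T$. $\square$

**Theorem 1.** *The $\sigma$-field $\mathcal G_{Y|X}$ generated by $\mathfrak C_{Y|X}$ is the unique smallest sufficient $\sigma$-field.*

**Proof.** By Lemma 1, $\mathcal G$ is sufficient if and only if every member of $\mathfrak C_{Y|X}$ is $\mathcal G$-measurable, that is, if and only if $\mathcal G_{Y|X}\subseteq\mathcal G$. $\square$

**Definition 2.** We call $\mathcal G_{Y|X}$ the *central $\sigma$-field*, and $\mathfrak S_{Y|X}=\mathfrak M_{\mathcal G_{Y|X}}$ the *central class*.

## 3. Unbiasedness, exhaustiveness and completeness

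LLC call a class of functions *unbiased* when all its members are $\mathcal G_{Y|X}$-measurable, and *exhaustive* when it generates $\mathcal G_{Y|X}$. By Theorem 1, the regression class has both properties. In particular, for every sufficient $\mathcal G$,
$$\mathfrak C_{Y|X}\subseteq\mathfrak S_{Y|X}\subseteq\mathfrak M_{\mathcal G}. \tag{5}$$
The first inclusion is their Theorem 2. The next result contains their Theorem 3 and its converse.

**Theorem 2.** *A class $\mathfrak M_{\mathcal G}$ is complete and sufficient if and only if $\mathfrak M_{\mathcal G}=\mathfrak C_{Y|X}$. In that case,*
$$\mathfrak M_{\mathcal G}=\mathfrak C_{Y|X}=\mathfrak S_{Y|X}.$$

**Proof.** If $\mathfrak M_{\mathcal G}$ is sufficient, it contains the closed subspace $\mathfrak C_{Y|X}$, so
$$\mathfrak M_{\mathcal G}=\mathfrak C_{Y|X}\oplus(\mathfrak M_{\mathcal G}\ominus\mathfrak C_{Y|X}).$$
If it is also complete, the second summand vanishes by Lemma 1, and both inclusions in (5) become equalities. Conversely, if $\mathfrak M_{\mathcal G}=\mathfrak C_{Y|X}$, both criteria of Lemma 1 are met. $\square$

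## 4. Population-level properties of GSIR

In view of (4), it remains to show that the operator $E_{X|Y}$ of LLC is well defined and equals $T$.

### 4.1. Covariance operators

Let $\mathcal H_X$ and $\mathcal H_Y$ be Hilbert spaces of square-integrable functions of $X$ and $Y$. They need not have reproducing kernels. Consider the centering maps
$$J_X:\mathcal H_X\to L_2(P_X),\quad f\mapsto f-Ef,\qquad J_Y:\mathcal H_Y\to L_2(P_Y),\quad g\mapsto g-Eg.$$
In this notation, the conditions of LLC are:

- **(A)** $J_X$ and $J_Y$ have dense ranges;
- **(B)** $J_X$ and $J_Y$ are bounded.

Condition (A) is their density modulo constants. Condition (B) is their variance bound, applied to functions of unit norm.

The covariance operators act on $\mathcal H_X^0=\overline{\operatorname{ran}}\,(J_X^*J_X)=(\ker J_X)^\perp\subseteq\mathcal H_X$ and on the analogous space $\mathcal H_Y^0$; LLC denote these by $\mathcal G_X$ and $\mathcal G_Y$. We restrict $J_X$ and $J_Y$ to these spaces, which makes them injective and leaves their ranges unchanged. The operators representing the forms $\operatorname{cov}[f(X),f'(X)]$, $\operatorname{cov}[g(Y),g'(Y)]$ and $\operatorname{cov}[g(Y),f(X)]$ are then
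$$\Sigma_{XX}=J_X^*J_X,\qquad \Sigma_{YY}=J_Y^*J_Y,\qquad \Sigma_{YX}=J_Y^*TJ_X. \tag{6}$$
The last formula holds because $\operatorname{cov}[g(Y),f(X)]=\langle J_Yg,TJ_Xf\rangle$.

The next result supplies the factors from which $E_{X|Y}$ is built. Its first part is the usual polar decomposition, whose proof we include.

**Proposition 1.** *Under conditions (A) and (B):*

1. *there are unique unitary operators $W_X:L_2(P_X)\to\mathcal H_X^0$ and $W_Y:L_2(P_Y)\to\mathcal H_Y^0$ such that $W_XJ_X=\Sigma_{XX}^{1/2}$ and $W_YJ_Y=\Sigma_{YY}^{1/2}$;*
2. *$R_{YX}=W_YTW_X^*$ is the unique bounded operator from $\mathcal H_X^0$ to $\mathcal H_Y^0$ such that $\Sigma_{YX}=\Sigma_{YY}^{1/2}R_{YX}\Sigma_{XX}^{1/2}$.*

**Proof.** By (6), $\|\Sigma_{XX}^{1/2}f\|=\|J_Xf\|$ for $f\in\mathcal H_X^0$. So $\Sigma_{XX}^{1/2}$ is injective and, being self-adjoint, has dense range. Thus $J_Xf\mapsto\Sigma_{XX}^{1/2}f$ is a linear isometry from a dense subspace of $L_2(P_X)$ onto a dense subspace of $\mathcal H_X^0$. It extends uniquely to a unitary operator $W_X$. The same argument gives $W_Y$.

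Substituting $J_X=W_X^*\Sigma_{XX}^{1/2}$ and $J_Y^*=\Sigma_{YY}^{1/2}W_Y$ into (6), we get
$$\Sigma_{YX}=\Sigma_{YY}^{1/2}\,(W_YTW_X^*)\,\Sigma_{XX}^{1/2}.$$
The middle factor is unique because the left factor is injective and the right factor has dense range. $\square$

The operators $W_X$ and $W_Y$ are the extensions that LLC write as $\tilde\Sigma_{XX}^{1/2}$ and $\tilde\Sigma_{YY}^{1/2}$, and $R_{YX}$ is their correlation operator. The remaining assertion of their Theorem 4 now reads $\langle W_Yg,R_{YX}W_Xf\rangle=\langle g,Tf\rangle=\operatorname{cov}(g,f)$.

### 4.2. Generalized SIR

LLC define
$$E_{X|Y}=\tilde\Sigma_{YY}^{-1/2}R_{YX}\tilde\Sigma_{XX}^{1/2}=W_Y^{-1}R_{YX}W_X,$$
and take $\overline{\operatorname{ran}}\,(E_{X|Y}^*E_{X|Y})$ as the target of GSIR. The following theorem contains their Proposition 3 and Theorem 5.

**Theorem 3.** *Under conditions (A) and (B), we have $E_{X|Y}=T$ and*
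$$\overline{\operatorname{ran}}\,(E_{X|Y}^*E_{X|Y})=\mathfrak C_{Y|X}.$$
*This class is always unbiased and exhaustive. It equals $\mathfrak S_{Y|X}$ if and only if $\mathfrak S_{Y|X}$ is complete.*

**Proof.** Proposition 1 gives $E_{X|Y}=W_Y^{-1}(W_YTW_X^*)W_X=T$, so the displayed equality is (4). The remaining assertions follow from Theorem 1, and from Theorem 2 with $\mathcal G=\mathcal G_{Y|X}$. $\square$

This completes the proof of (2).

## 5. Beyond completeness

By Theorem 3, completeness decides whether the target of GSIR is the whole central class. It is not needed for that target to generate the central $\sigma$-field. The following example shows the difference.

**Example 1.** Let $X$ and $Y$ be the coordinates on $\Omega=[0,1]\times\{0,1\}$, with $X$ uniform and $P(Y=1|X)=X$. The space $L_2(P_Y)$ is spanned by $Y-1/2$, so by (4) the regression class is spanned by $X-1/2$. Hence $\mathcal G_{Y|X}=\sigma(X)$ and $\mathfrak S_{Y|X}=L_2(P_X)$. The central class is infinite-dimensional and incomplete, yet the one-dimensional regression class is exhaustive.

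This example also explains our convention on null sets. Drop the convention for a moment. For $t\in(0,1]$, let $\mathcal G_t$ consist of the events $\{X\in B\}$, where $B$ is a Borel set containing both or neither of $0$ and $t$. Each $\mathcal G_t$ agrees with $\sigma(X)$ up to null sets, and so satisfies (1). But $\bigcap_t\mathcal G_t=\{\varnothing,\Omega\}$ does not satisfy (1). Thus no sufficient $\sigma$-field is smallest under literal inclusion, although both conditional laws of $X$ have Lebesgue densities.

The same reasoning applies to the version of GSIR based on the regression operator. Write $\Sigma_{XY}=\Sigma_{YX}^*$.

**Corollary 1.** *Suppose that (A) and (B) hold and $\operatorname{ran}\Sigma_{XY}\subseteq\operatorname{ran}\Sigma_{XX}$. Let $D=\Sigma_{XX}^{-1}\Sigma_{XY}:\mathcal H_Y^0\to\mathcal H_X^0$. Then $\operatorname{ran}D$ and $\overline{\operatorname{ran}}\,D$ each generate $\mathcal G_{Y|X}$.*

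**Proof.** By (6), $J_X^*J_XD=J_X^*T^*J_Y$. Since $J_X^*$ is injective by (A), we have $J_XD=T^*J_Y$. By (A) and (4), $J_X(\operatorname{ran}D)$ is therefore a dense subset of $\mathfrak C_{Y|X}$. So is $J_X(\overline{\operatorname{ran}}\,D)$, because $J_X$ is continuous. Every $\mathfrak M_{\mathcal G}$ is closed, so a dense subset of $\mathfrak C_{Y|X}$ generates the same $\sigma$-field as $\mathfrak C_{Y|X}$. Finally, centering a function does not change the $\sigma$-field it generates. $\square$

The identity $J_XD=T^*J_Y$ is familiar for reproducing kernel spaces; see Fukumizu, Bach and Jordan (2004) and Choi, Tang and Li [(2026), Lemma 2.3]. Lin, Li and Xue (2025) give a result related to Corollary 1 for tensor predictors.

Corollary 1 removes domination and completeness from Theorem 2.6 of Choi, Tang and Li (2026). This matters when $D$ has finite rank $d$, as they go on to assume. In that case completeness forces $\dim\mathfrak S_{Y|X}=\dim\mathfrak C_{Y|X}=d$, so $\mathcal G_{Y|X}$ contains at most $d+1$ disjoint events of positive probability. No continuously distributed predictor could then be measurable with respect to the central $\sigma$-field.

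## 6. Concluding remarks

The proof of (2) given here consists of the identity (4), Lemma 1, one orthogonal decomposition and one extension of an isometry. It is simpler than the earlier arguments in three respects.

First, it uses no regular conditional distributions, countable dominating subfamilies, likelihood ratios or changes of measure. This saving, and the removal of domination, we owe to the classical construction of the minimal splitting field.

Second, even with that construction inserted into the proof of LLC, one would argue from conditional independence three times: for existence, for unbiasedness and for completeness. Here the first part of Lemma 1 serves all three purposes. It also yields exhaustiveness and the converse in Theorem 2.

Third, the formula $R_{YX}=W_YTW_X^*$ replaces Baker's theorem, the extension of the covariance identity to $L_2$, and the separate identification of $E_{X|Y}$ with conditional expectation. Unlike the route through the regression operator, it requires neither reproducing kernels nor a range inclusion.

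Like the theorem of LLC, our results concern the population level. We have not considered their sample algorithms or their second estimator, generalized sliced average variance estimation.
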